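# Exact Optimality of Lifted Control Policies in Scalar Distributionally Robust Mixed-Integer Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted control policies (LCPs) approach the best additive policy as their breakpoints are refined. This paper asks how that limit compares with all causal policies, and answers the question for constrained systems with a scalar state and convex costs. We prove that the limit is globally optimal for every convex ambiguity set that restricts only the marginal distributions. For marginal Wasserstein sets, breakpoints at the samples already give an optimal policy. For known discrete marginals, the multistage problem reduces to a deterministic network problem in which quantile trajectories are forbidden to cross. With integer data and unit lots, integer controls then cause no loss. For the standard Wasserstein ball of radius $\theta$ and nonnegative costs, LCPs are within a tight factor $1+\Delta/\theta$ of the best causal policy, where $\Delta$ is the mean distance between samples.

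**Index Terms:** Distributionally robust control, lifted control policy, marginal ambiguity, mixed-integer control, Wasserstein metric.

## I. Introduction

Distributionally robust control seeks a causal policy that performs well under every distribution in an ambiguity set. Optimizing over all causal policies is rarely possible, so the search is usually restricted to a parameterized family. The usefulness of the result depends on how much this restriction costs.

One such family is the lifted control policy (LCP), introduced in [1] and [2]. Ma, Ning, Du, and Shi [3] showed how to compute the best LCP under Wasserstein ambiguity. They also proved that refining the breakpoints recovers the performance of *additive* policies, which are sums of functions of single disturbance coordinates. Both of their performance theorems use the additive class as the benchmark. The distance from this class to the true optimum is not addressed there.

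Exact optimality of simple policies is known in several other settings. For scalar systems with a worst-case objective over a box, Bertsimas, Iancu, and Parrilo [4] proved that affine policies are optimal, and [5] extended this through supermodularity. Lifting brings no gain in that purely robust setting [6]. Under distributional ambiguity, [7] and [8] give conditions for the optimality of segregated affine and affine rules in two-stage problems. Recent multistage results cover unconstrained linear-quadratic models [9], and models with affine rewards and decomposable action sets in which nature selects a distribution stage by stage [10]. A newsvendor model with martingale demand is solved in [11].

To our knowledge, no earlier result establishes multistage optimality of LCPs when the marginals are constrained and the temporal dependence is free. Such ambiguity sets admit no direct Bellman recursion. The usual worst case for supermodular costs, in which all disturbances move together, does not settle the problem either, because it allows the controller to predict the future.

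We resolve this difficulty by showing that causality can be replaced by one ordering constraint on trajectories. The contributions are as follows.

- For known discrete marginals, we reduce the problem to a deterministic *no-crossing program* and construct an LCP that is optimal among all causal policies (Theorem 1).
- For any convex ambiguity set, we show that LCPs with lifted cost bounds solve the fully adaptive problem obtained by discarding dependence information (Theorem 2). The optimality theorem of [4] is the case without breakpoints.
- For integer data and known marginals, we prove that there is no integrality gap, and that an optimal on/off control needs to test only one observed disturbance (Theorem 3).
- For the Wasserstein ball of [3], we establish a tight guarantee relative to all causal policies (Theorem 4).

Interpolation along a chain of scenarios is an idea from [4] and [5], and its relation to comonotone couplings is classical [12]. The monotone selection used in Lemma 1 is of the type studied in [13]. The new ingredients are the no-crossing characterization and its consequences.

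Section II states the problem and Section III constructs the policies. Section IV contains the performance analysis, and Section V the resulting solution methods. Section VI gives examples that delimit the results, and Section VII concludes.

**Notation:** $[T]=\{1,\dots,T\}$ and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. The symbol $\|\cdot\|$ denotes the 1-norm, and $d_W$ the associated type-1 Wasserstein metric. The $t$th marginal of a distribution $P$ is $P_t$. For $\mu=(\mu_1,\dots,\mu_T)$, the set of all distributions with these marginals is $\Gamma(\mu)$.

## II. Problem Statement

Consider the scalar system
$$x_t=x_{t-1}+\xi_t+u_t,\qquad t\in[T],\tag{1}$$
with $x_0$ given. A policy $\pi$ consists of Borel functions $u_t(\xi_{[t]})$. It is *feasible* if
$$u_t\in U_t,\quad x_t\in X_t,\qquad \forall t\in[T],\ \forall\xi\in\Xi.\tag{2}$$
Its cost is $F^\pi(\xi)=\sum_{t=1}^T[c_t(u_t)+h_t(x_t)]$. Controls are continuous until Section IV-C.

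**Assumption 1.** The support is $\Xi=\prod_t\Xi_t$ with $\Xi_t=[l_t,v_t]$. Each $U_t$ is a compact interval, each $X_t$ is a closed interval, and $c_t,h_t:\mathbb R\to\mathbb R$ are convex. A feasible policy exists.

**Remark 1.** Several disturbances or controls per period are modeled by extra steps with $U_t=\{0\}$ or $\Xi_t=\{0\}$. This also covers orders placed before demand is observed. Nonzero coefficients in (1) are removed by rescaling, which only introduces weights into the 1-norm.

For a nonempty ambiguity set $\mathscr B$ of distributions on $\Xi$, define
$$J(\pi,\mathscr B)=\sup_{P\in\mathscr B}\mathbb E_PF^\pi,\qquad J^*(\mathscr B)=\inf_{\pi\text{ feasible}}J(\pi,\mathscr B).$$

**Definition 1.** Let $\mathcal M=\{(P_1,\dots,P_T):P\in\mathscr B\}$. The *marginal hull* of $\mathscr B$ is $\mathscr B^\flat=\bigcup_{\mu\in\mathcal M}\Gamma(\mu)$. We call $\mathscr B$ a *marginal ambiguity set* if $\mathscr B=\mathscr B^\flat$.

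Let $\ell^c_t$ be a Lipschitz constant of $c_t$ on $U_t$. Let $\ell^h_t$ be one of $h_t$ on the compact interval $x_0+\sum_{k\le t}(\Xi_k+U_k)$. We set
$$L_t=\max_{k\ge t}\ell^c_k+\sum_{k\ge t}\ell^h_k .$$

We repeatedly use the following property of a convex, possibly extended-valued, function $f$. If $a',b'$ lie between $a$ and $b$ and $a'+b'=a+b$, then
$$f(a')+f(b')\le f(a)+f(b).\tag{3}$$

## III. Lifted Control Policy

We first recall the LCP, and then introduce an operator that turns finitely many trajectories into lifted functions.

### A. Lifted Policies and Cost Certificates

Fix breakpoints $l_t=w_{t,0}<\dots<w_{t,p_t}=v_t$. They form the grid $S_t$, whose largest segment has length $\epsilon_t$. If $l_t=v_t$, take $p_t=0$ and $\epsilon_t=0$. Put $S=\prod_tS_t$ and
$$e_{t,j}(\xi)=\min\Big\{1,\max\Big\{0,\frac{\xi_t-w_{t,j-1}}{w_{t,j}-w_{t,j-1}}\Big\}\Big\},\qquad j\in[p_t].$$
Up to normalization, these are the continuous lifted variables of [3]. On $S$ they equal the binary lifted variables $\mathbf 1\{\xi_t\ge w_{t,j}\}$.

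**Definition 2.** A function is *lifted* if it is affine in the $e_{t,j}$. An *LCP* is a policy whose controls are lifted. A *certified LCP* is a feasible LCP together with lifted functions $\hat c_t\ge c_t(u_t)$ and $\hat h_t\ge h_t(x_t)$ on $\Xi$. Its *certificate* is $\psi=\sum_t(\hat c_t+\hat h_t)$.

Let $J^w(\mathscr B)$ be the infimum of $J(\pi,\mathscr B)$ over feasible LCPs. Let $\hat J^w(\mathscr B)$ be the infimum of $\sup_{P\in\mathscr B}\mathbb E_P\psi$ over certified LCPs. Then
$$J^*(\mathscr B)\le J^w(\mathscr B)\le\hat J^w(\mathscr B).\tag{4}$$
The last two values coincide when the costs are affine.

### B. Lifting Along a Quantile Chain

Suppose that each $\mu_t$ is supported on $S_t$. Sort the $M=\sum_tp_t$ pairs $(t,j)$ in nondecreasing order of $\mu_t(\xi_t<w_{t,j})$, keeping pairs with the same $t$ in increasing order of $j$. Denote the sorted probabilities by $\alpha_1\le\dots\le\alpha_M$, and put $\alpha_0=0$ and $\alpha_{M+1}=1$.

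Start from $s^0=(l_1,\dots,l_T)$. If the $m$th pair is $(t,j)$, obtain $s^m$ from $s^{m-1}$ by raising coordinate $t$ from $w_{t,j-1}$ to $w_{t,j}$, and write $e_m=e_{t,j}$. Give $s^m$ the weight $q_m=\alpha_{m+1}-\alpha_m$.

The scenarios whose $t$th coordinate is at least $w_{t,j}$ then have total weight $1-\alpha_m=\mu_t(\xi_t\ge w_{t,j})$. Hence
$$\sum_{m=0}^Mq_m\delta_{s^m}\in\Gamma(\mu).\tag{5}$$
This is the comonotone coupling. Scenarios of weight zero are retained to enforce (2).

For a sequence $g=(g^0,\dots,g^M)$, define the lifted function
$$\Lambda g(\xi)=g^0+\sum_{m=1}^M(g^m-g^{m-1})e_m(\xi).$$

**Proposition 1.** The linear operator $\Lambda$ has the following properties.

1. It preserves constants and maps $(s_t^m)_m$ to $\xi_t$.
2. $\mathbb E_P\Lambda g=\sum_mq_mg^m$ for every $P\in\Gamma(\mu)$.
3. If $g$ is monotone, then $\Lambda g$ lies between $g^0$ and $g^M$. Moreover, $f(\Lambda g)\le\Lambda(f\circ g)$ on $\Xi$ for every convex $f:\mathbb R\to\mathbb R$.

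*Proof.* Part 1 follows from the definition. Part 2 follows from $\mathbb E_Pe_m=1-\alpha_m$ and summation by parts.

For part 3, reflection allows us to assume that $g$ is nondecreasing. The range claim is then clear. Regard $e=(e_m)$ as a free variable in $[0,1]^M$. The left side of the inequality is convex in $e$ and the right side is affine, so it suffices to consider $e\in\{0,1\}^M$.

Starting from $g^0$, add the increments with $e_m=1$ in increasing order of $m$. Just before increment $m$ is added, the partial sum is at most $g^{m-1}$. By convexity, adding it changes $f$ by at most $f(g^m)-f(g^{m-1})$. Summing these bounds proves the claim. ∎

## IV. Performance Analysis

This section answers three questions.

1. For which ambiguity sets is the LCP optimal among all causal policies?
2. Does optimality survive integer restrictions on the controls?
3. How much can be lost under the standard Wasserstein ball?

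### A. Optimality Under Known Marginals

Assign a trajectory to each scenario $s^m$, with $x^m_0=x_0$. The *no-crossing program* is
$$
\begin{aligned}
R(\mu)=\min\ &\sum_{m=0}^Mq_m\sum_{t=1}^T\big[c_t(u^m_t)+h_t(x^m_t)\big]\\
\text{s.t. }\ &x^m_t=x^m_{t-1}+s^m_t+u^m_t,\quad u^m_t\in U_t,\quad x^m_t\in X_t,\qquad\forall m,t,\\
&x^0_t\le x^1_t\le\dots\le x^M_t,\qquad\forall t.
\end{aligned}\tag{NC}
$$
It contains no causality constraint. Without its last line, it is a perfect-foresight problem.

**Lemma 1.** Let $\pi$ be a causal policy defined and feasible on $S$. Then (NC) is feasible and $R(\mu)\le J(\pi,\Gamma(\mu))$.

*Proof.* Maximizing $\mathbb E_PF^\pi$ over $\Gamma(\mu)$ is a linear program with one variable for each point of $S$. Its dual provides functions $\varphi_t:S_t\to\mathbb R$ such that
$$F^\pi(s)\le\sum_t\varphi_t(s_t)\quad\forall s\in S,\qquad\sum_t\mathbb E_{\mu_t}\varphi_t=J(\pi,\Gamma(\mu)).\tag{6}$$

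Let $\bar c_t,\bar h_t$ equal $c_t,h_t$ on $U_t,X_t$, respectively, and $+\infty$ elsewhere. Starting from $G_T=0$, define
$$V_t(z)=\min_y\{\bar c_t(y-z)+\bar h_t(y)+G_t(y)\},\qquad G_{t-1}(x)=\max_{a\in S_t}\{V_t(x+a)-\varphi_t(a)\}.$$
Since $U_t$ is compact and $S_t$ is finite, these functions are lower semicontinuous with values in $(-\infty,+\infty]$. Whenever $V_t(z)$ is finite, there is a least minimizer $Y_t(z)$.

As $\pi$ is causal and feasible, backward induction gives
$$G_t\big(x^\pi_t(s_{[t]})\big)\le\max_{s_{t+1},\dots,s_T}\sum_{k>t}\big[c_k(u_k^\pi)+h_k(x_k^\pi)-\varphi_k(s_k)\big].$$
By (6), $G_0(x_0)\le0$.

Now run the feedback $x_t=Y_t(x_{t-1}+s_t)$ along any $s\in S$. At each step,
$$\bar c_t(u_t)+\bar h_t(x_t)+G_t(x_t)\le G_{t-1}(x_{t-1})+\varphi_t(s_t).$$
The trajectory is therefore well defined and feasible, and its cost is at most $\sum_t\varphi_t(s_t)$.

We claim that $Y_t$ is nondecreasing on its domain. Suppose that $z<z'$ but $y=Y_t(z)>y'=Y_t(z')$. Write $H=\bar h_t+G_t$. Applying (3) to $\bar c_t$ yields
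$$[\bar c_t(y'-z)+H(y')]+[\bar c_t(y-z')+H(y)]\le V_t(z)+V_t(z').$$
The second bracket is at least $V_t(z')$. Hence $y'$ is a minimizer at $z$, contradicting the choice of $y$.

It follows that the feedback trajectories along $s^0\le\dots\le s^M$ do not cross. By (5) and (6), their weighted cost is at most $J(\pi,\Gamma(\mu))$. ∎

The next lemma shows that the controls in (NC) can be ordered as well.

**Lemma 2.** Program (NC) has an optimal solution satisfying
$$u^0_t\ge u^1_t\ge\dots\ge u^M_t,\qquad\forall t\in[T].\tag{7}$$
The same holds for (NC) restricted to integer variables, if that program is feasible.

*Proof.* The feasible set is compact, and it is nonempty by Lemma 1. First assume that every $q_m$ is positive. Among the optimal solutions, choose one that minimizes $\sum_{m,t}x^m_t$.

Suppose that $u^m_t<u^{m+1}_t$, and put $d_k=x^{m+1}_k-x^m_k\ge0$. The dynamics give
$$d_k=d_{k-1}+(s^{m+1}_k-s^m_k)+(u^{m+1}_k-u^m_k),$$
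so $d_t>0$. Let $r$ be the first time after $t$ with $d_r=0$, or $r=T+1$ if there is none. If $r\le T$, the same identity gives $u^m_r-u^{m+1}_r\ge d_{r-1}$. Set
$$\tau=\min\{u^{m+1}_t-u^m_t,\ d_t,\dots,d_{r-1}\}>0.$$

Consider two modifications at times $t,\dots,r-1$. The first raises $x^m$ by $\tau$, and the second lowers $x^{m+1}$ by $\tau$. Controls change only at time $t$ and, if $r\le T$, at time $r$. Every changed variable moves by $\tau$ toward its counterpart in the other trajectory, without passing it. Thus each modification is feasible on its own.

Let $a$ and $b$ be the resulting changes in the unweighted costs of trajectories $m$ and $m+1$. By (3), $a+b\le0$. Optimality gives $a\ge0$. The second modification decreases $\sum_{m,t}x^m_t$, so our choice of solution gives $b>0$. This is a contradiction.

If some weights vanish, apply the argument to $q_m+\eta$ and take a convergent subsequence as $\eta\downarrow0$. In the integer program $\tau$ is an integer, so the same proof applies. ∎

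**Theorem 1 (Known Marginals).** Under Assumption 1, if each $\mu_t$ is supported on $S_t$, then
$$J^*(\Gamma(\mu))=J^w(\Gamma(\mu))=\hat J^w(\Gamma(\mu))=R(\mu).$$
The value is attained by a certified LCP whose certificate is $L_t$-Lipschitz in $\xi_t$ for every $t$.

*Proof.* Take an optimal solution satisfying (7), and define
$$u_t=\Lambda(u^m_t)_m,\qquad\hat c_t=\Lambda\big(c_t(u^m_t)\big)_m,\qquad\hat h_t=\Lambda\big(h_t(x^m_t)\big)_m.\tag{8}$$
By Proposition 1(1), the resulting state is $x_t=\Lambda(x^m_t)_m$. Both $(u^m_t)_m$ and $(x^m_t)_m$ are monotone. Proposition 1(3) therefore gives (2) and the certificate inequalities on all of $\Xi$.

To verify causality, suppose that step $m$ raises coordinate $k$ by $\sigma$. Then
$$(x^m_t-x^{m-1}_t)+\sum_{i\le t}(u^{m-1}_i-u^m_i)=\sigma\mathbf 1\{t\ge k\},\tag{9}$$
and every term on the left is nonnegative. For $t<k$, all terms vanish. Hence $e_m$ does not appear in $u_t$ before $\xi_k$ is observed.

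Identity (9) also shows that each state changes by at most $\sigma$, and that the controls change by at most $\sigma$ in total. The coefficient of $e_m$ in $\psi$ is thus at most $L_k\sigma$ in absolute value. This proves the Lipschitz claim.

Finally, Proposition 1(2) gives $\mathbb E_P\psi=R(\mu)$ for every $P\in\Gamma(\mu)$. Lemma 1 and (4) complete the proof. ∎

### B. Optimality Under Convex Ambiguity Sets

To handle arbitrary marginals, we need a stability estimate that remains valid under hard constraints. Write $\Phi(\mu)=J^*(\Gamma(\mu))$.

**Lemma 3.** For any marginal tuples $\mu$ and $\nu$ on $\Xi$,
$$\Phi(\nu)\le\Phi(\mu)+\sum_tL_t\,d_W(\mu_t,\nu_t).$$

*Proof.* Partition each $\Xi_t$ into finitely many intervals of length at most $\eta$. Form $\bar\mu_t$ by moving the mass of each interval to its conditional mean. Then $d_W(\bar\mu_t,\mu_t)\le\eta$. Let $\bar S_t$ consist of these means and the endpoints $l_t,v_t$.

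For a conditional mean $a$, let $K_t(a,\cdot)$ be the corresponding conditional distribution. For any remaining endpoint, put $K_t(a,\cdot)=\delta_a$. The product kernel $K(s,\cdot)=\bigotimes_tK_t(s_t,\cdot)$ has mean $s$, and it maps $\Gamma(\bar\mu)$ into $\Gamma(\mu)$.

Given a feasible policy $\pi$, define $\bar u_t(s)=\int u_t(\xi_{[t]})K(s,d\xi)$ on $\bar S$. This policy is causal because $K$ is a product kernel. Its states are the averages of the original states. By convexity it is feasible, and its cost is at most $\int F^\pi(\xi)K(s,d\xi)$. Lemma 1 now gives $R(\bar\mu)\le J(\pi,\Gamma(\mu))$, and so $R(\bar\mu)\le\Phi(\mu)$.

Let $\psi$ be the certificate given by Theorem 1 for $\bar\mu$ and the grid $\bar S$. Since it is additive and $L_t$-Lipschitz in $\xi_t$,
$$\Phi(\nu)\le R(\bar\mu)+\sum_tL_t\,d_W(\bar\mu_t,\nu_t)\le\Phi(\mu)+\sum_tL_t\big(d_W(\mu_t,\nu_t)+\eta\big).$$
Let $\eta\downarrow0$. ∎

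Let $\rho$ be the linear map on marginal tuples that splits every point between the two ends of its grid segment while preserving its mean. It preserves expectations of lifted functions, and $d_W(\mu_t,(\rho\mu)_t)\le\epsilon_t/2$.

**Theorem 2 (Value of the LCP).** Under Assumption 1, every nonempty convex ambiguity set $\mathscr B$ satisfies
$$J^*(\mathscr B^\flat)\le\hat J^w(\mathscr B)\le J^*(\mathscr B^\flat)+\frac12\sum_tL_t\epsilon_t.\tag{10}$$
If $\rho\mathcal M\subseteq\mathcal M$, then $\hat J^w(\mathscr B)=J^*(\mathscr B^\flat)$, and a certified LCP attains this value.

*Proof.* The expectation of a certificate depends only on the marginals, so we write it as $\mathbb E_\mu\psi$. It has the same supremum over $\mathscr B$ and $\mathscr B^\flat$, which proves the first inequality.

Certified LCPs form a closed convex subset of a finite-dimensional space. Those of the form (8), as the marginals range over all distributions on the grids, have uniformly bounded coefficients. Their closed convex hull $\mathcal K$ is therefore a compact convex set of certified LCPs.

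The set $\rho\mathcal M$ is convex, and $\mathbb E_\nu\psi$ is bilinear in $(\nu,\psi)$. For a continuous bilinear function on two convex sets, the minimum and supremum can be exchanged when the minimizing set is compact [14]. Hence
$$\hat J^w(\mathscr B)\le\min_{\mathcal K}\sup_{\nu\in\rho\mathcal M}\mathbb E_\nu\psi=\sup_{\nu\in\rho\mathcal M}\min_{\mathcal K}\mathbb E_\nu\psi\le\sup_{\mu\in\mathcal M}\Phi(\rho\mu),\tag{11}$$
where the last step uses Theorem 1.

For $\mu\in\mathcal M$ we have $\Phi(\mu)\le J^*(\mathscr B^\flat)$, so Lemma 3 yields (10). If $\rho\mathcal M\subseteq\mathcal M$, the right side of (11) is itself at most $J^*(\mathscr B^\flat)$. The minimizer over $\mathcal K$ then attains the value. ∎

**Remark 2.** For a marginal ambiguity set, (10) bounds the loss relative to all causal policies. The first-order bound of [3, Theorem 2] allows vector states, but it compares with Lipschitz additive policies and replaces the hard constraints by a ball in policy space.

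Let $\hat P$ be the empirical distribution of samples $\hat\xi^1,\dots,\hat\xi^N\in\Xi$.

**Corollary 1.** An LCP is optimal among all causal policies for each of the following ambiguity sets, whenever the set is nonempty.

| Ambiguity set | Interior breakpoints for $\xi_t$ |
|---|---|
| $\sum_td_W(P_t,\hat P_t)\le\theta$, with optional bounds on the means | $\hat\xi^1_t,\dots,\hat\xi^N_t$ |
| $d_W(P_t,\hat P_t)\le\theta_t$ for all $t$, with optional bounds on the means | $\hat\xi^1_t,\dots,\hat\xi^N_t$ |
| $\mathbb E\xi_t=a_t$ and $\mathbb E\lvert\xi_t-a_t\rvert\le\sigma_t$ for all $t$ | $a_t$ |
| All distributions on $\Xi$ | None |

*Proof.* These sets are convex and marginal. For $a\in S_t$, the function $|\xi_t-a|$ is affine on every segment. Thus $\rho$ preserves means, absolute deviations about grid points, and the cost of every coupling with a distribution on the grid. In each case $\rho\mathcal M\subseteq\mathcal M$, so Theorem 2 and (4) apply. ∎

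The last row recovers the optimality of affine policies over a box [4], [5].

### C. Mixed-Integer Control

We now allow any subset of the controls to be restricted to integers.

**Assumption 2.** Assumption 1 holds with $\Xi$ replaced by a product $S$ of finite sets of integers. The initial state and all finite endpoints of $U_t$ and $X_t$ are integers. The costs are affine between consecutive integers.

If all controls are integer, the last condition can always be arranged by interpolation.

**Theorem 3 (No Integrality Gap).** Let Assumption 2 hold.

1. For $\mathscr B=\Gamma(\mu)$, the optimal value is $R(\mu)$, whichever controls are required to be integer. It is attained by an LCP with integer coefficients.
2. In this policy, $u_t$ involves at most $\max U_t-\min U_t$ threshold tests $\mathbf 1\{\xi_k\ge w_{k,j}\}$. In particular, a binary control depends on at most one observed disturbance.
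3. For any nonempty convex marginal set $\mathscr B$, a lottery over finitely many integer LCPs achieves the optimal value of the continuous relaxation. The lottery is drawn once, independently of $\xi$.

*Proof.* Take an optimal solution of (NC), and replace every $x^m_t$ by $\lfloor x^m_t+\omega\rfloor$, using one uniform variable $\omega\in[0,1)$. Recompute the controls from the dynamics. This preserves $x_0$ and the order of the trajectories.

For real $a$ and $b$, the integer $\lfloor a+\omega\rfloor-\lfloor b+\omega\rfloor$ has mean $a-b$ and differs from $a-b$ by less than one. Every state and control is therefore rounded to a neighboring integer without changing its mean. By Assumption 2, feasibility and expected cost are preserved. Thus (NC) has an integer optimal solution.

By Lemma 2, it has one that satisfies (7). Since each $e_m$ is binary on $S$, the policy (8) is integer-valued. Lemma 1 bounds every continuous or mixed-integer policy from below, proving part 1.

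The nonconstant coefficients of $u_t$ are nonpositive integers whose sum is $u^M_t-u^0_t$. This proves part 2.

For part 3, there are finitely many chains and finitely many integer solutions of (NC). Take $\mathcal K$ in (11) to be the convex hull of the resulting certified integer LCPs, and note that $\rho$ is the identity. The minimizer is a convex combination of these policies. Used as lottery probabilities, its weights give a worst-case expected cost of at most the relaxed optimum. No lottery does better, because its average is a feasible continuous policy of no greater cost. ∎

The benefit of randomization under ambiguity is studied in general in [15]. Example 2 below shows that it cannot be dispensed with in part 3.

### D. Tight Bound for the Wasserstein Ambiguity Set

We return to continuous controls and consider the set used in [3],
$$\mathscr B_\theta=\{P:d_W(P,\hat P)\le\theta\}.$$
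For $N>1$ it generally contains dependence information. Define
$$\Delta=\frac1{N^2}\sum_{i,i'=1}^N\|\hat\xi^i-\hat\xi^{i'}\|.$$

**Theorem 4 (Wasserstein Performance Bound).** Let Assumption 1 hold, let $\theta>0$, and let the grids contain the sample coordinates.

1. $\hat J^w(\mathscr B_\theta)$ equals the optimal value over all causal policies for the set $\{P:\sum_td_W(P_t,\hat P_t)\le\theta\}$.
2. The loss satisfies
$$J^w(\mathscr B_\theta)-J^*(\mathscr B_\theta)\le\frac\Delta\theta\big[J^*(\mathscr B_\theta)-J^*(\mathscr B_0)\big],\tag{12}$$
and the same holds with $\hat J^w$ in place of $J^w$. For nonnegative costs, the LCP is therefore within a factor $1+\Delta/\theta$ of optimal.
3. For every positive value of $\Delta/\theta$, this factor is best possible, even for arbitrary additive policies.

*Proof.* Every $P\in\mathscr B_\theta$ satisfies $\sum_td_W(P_t,\hat P_t)\le\theta$. Conversely, suppose that $\mu$ satisfies this inequality. Draw a sample from $\hat P$ and move each coordinate by an optimal transport kernel from $\hat P_t$ to $\mu_t$. The resulting distribution belongs to $\mathscr B_\theta\cap\Gamma(\mu)$. The set in part 1 is thus $\mathscr B_\theta^\flat$. As in Corollary 1, $\rho\mathcal M\subseteq\mathcal M$, so Theorem 2 proves part 1.

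For part 2, put $g(\xi)=\frac1N\sum_i\|\xi-\hat\xi^i\|$. This function is additive and 1-Lipschitz, and $\mathbb E_{\hat P}g=\Delta$. If $Q$ has the same marginals as $P\in\mathscr B_\theta$, the independent coupling gives
$$d_W(Q,\hat P)\le\mathbb E_Qg=\mathbb E_Pg\le\Delta+\theta.$$
Hence $\mathscr B^\flat_\theta\subseteq\mathscr B_{\theta+\Delta}$, and part 1 gives $\hat J^w(\mathscr B_\theta)\le J^*(\mathscr B_{\theta+\Delta})$.

Let $a=\theta/(\theta+\Delta)$. For every $Q\in\mathscr B_{\theta+\Delta}$, the mixture $aQ+(1-a)\hat P$ belongs to $\mathscr B_\theta$. Therefore
$$J^*(\mathscr B_\theta)\ge aJ^*(\mathscr B_{\theta+\Delta})+(1-a)J^*(\mathscr B_0).$$
Combining the last two bounds with (4) proves part 2.

For tightness, take $T=4$, $x_0=-1$, and $D\ge1+\theta$. In the first two steps, let $\Xi_t=[0,D]$ and $U_t=\{0\}$. In the last two, let $\Xi_t=\{0\}$, $U_3=[0,2D]$, and $U_4=[-2D,0]$. The only state constraint is $x_4=0$, and the cost is $F=u_3-u_4$. The samples of $(\xi_1,\xi_2)$ are $(1,0)$ and $(0,1)$, so $\Delta=1$.

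Every feasible policy has $F\ge|\xi_1+\xi_2-1|$, and a causal policy attains equality. This function is 1-Lipschitz and vanishes at the samples, so $J^*(\mathscr B_\theta)\le\theta$. With $b=\theta/(2D-1)$, the distribution
$$Q=(1-b)\hat P+b\,\delta_{(D,D)}$$
belongs to $\mathscr B_\theta$ and shows that $J^*(\mathscr B_\theta)=\theta$.

Under an additive policy, $F$ is additive. Thus
$$F(1,0)+F(0,1)=F(0,0)+F(1,1)\ge2,$$
and $\mathbb E_QF\ge1-b+\theta$. As $D\to\infty$, the resulting lower bound on the ratio tends to $1+1/\theta=1+\Delta/\theta$. ∎

The experiments of [3] use independent demands and set the radius to the distance between $\hat P$ and the generating distribution. For this choice of radius, the bound has the following consequence, proved in the Appendix.

**Corollary 2.** In the setting of Theorem 4, let the costs be nonnegative and $v_t-l_t\le D$. Suppose that the samples are drawn independently from a product distribution $P^\circ$, and that $\theta\ge d_W(P^\circ,\hat P)$. With probability at least $1-\beta$, the approximation factor is at most
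$$2+\frac{D\sqrt T}{\theta}\Big(\sqrt{\tfrac12\ln N}+\sqrt{2\ln(1/\beta)}\Big).$$

For fixed $D$ and $\beta$, this is $2+o(1)$ when $\ln N=o(T)$ and $\theta$ grows linearly in $T$.

## V. Solution Methodology

Assume that each cost is piecewise linear with at most $I$ pieces.

### A. Known Marginals

Eliminate the controls from (NC), and treat $x_0$ as a reference variable. Every cost and constraint then involves the difference of two variables. Such a program is the dual of a minimum-cost flow problem [16], here with $O(TM)$ nodes and $O(TMI)$ arcs.

The optimal multistage value, including the mixed-integer value in Theorem 3, is thus computable in polynomial time. For continuous controls, adding the linear constraints (7) and applying (8) produces an optimal policy. By contrast, single-item inventory control with *independent* discrete demands is computationally intractable [17].

### B. Wasserstein Ambiguity Sets

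Represent a lifted function $g=\sum_tg_t(\xi_t)$ by the values of its components on the grids. As in [3, Corollary 1], $g\ge0$ on $\Xi$ if and only if there are numbers $b_t$ such that
$$\sum_tb_t\ge0,\qquad b_t\le g_t(w_{t,j})\quad\forall t,j.$$
A certified LCP is described by $O(TI)$ inequalities of this type.

When the grids contain the samples, the one-piece case of [3, Theorem 3], which rests on the duality of [18], gives
$$\sup_{P\in\mathscr B_\theta}\mathbb E_P\psi=\min_{\lambda\ge0}\Big\{\lambda\theta+\frac1N\sum_{i,t}\max_j\big[\psi_t(w_{t,j})-\lambda|w_{t,j}-\hat\xi^i_t|\big]\Big\}.$$
With breakpoints at the samples, $\hat J^w(\mathscr B_\theta)$ is therefore the value of a linear program with $O(T^2NI+TN^2)$ variables and constraints. Its solution is globally optimal for the marginal Wasserstein set and satisfies (12) for $\mathscr B_\theta$. The formulation avoids expanding the total cost into a single maximum, whose number of pieces can be exponential in $T$.

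## VI. Illustrative Examples

In Examples 1–3, $T=2$, and unspecified costs and state constraints are absent.

**Example 1 (The ordering constraint matters).** Let $x_0=0$, $U_1=[-2,2]$, and $U_2=\{0\}$. The cost is $|x_2|$, and both marginals are uniform on $\{0,1\}$. Under the comonotone coupling, $\xi_1$ reveals $\xi_2$, so zero cost is achievable. Program (NC) instead minimizes $\frac12(|x_1^0|+|x_1^2+1|)$ subject to $x_1^0\le x_1^2$. Its value is $1/2$, which is also the optimal cost against independent disturbances.

**Example 2 (Ambiguous marginals can require a lottery).** Let $\Xi=\{0,1\}^2$, $x_0=-1$, $u_1=0$, $u_2\in\{-1,0\}$, and $x_2\le0$. The cost is $-u_2$, and $\mathscr B=\{P:\mathbb E_P(\xi_1+\xi_2)\le1\}$. The policy $u_2=-\xi_1\xi_2$ has value $1/2$. The feasible integer LCPs are $-\xi_1$, $-\xi_2$, and $-1$, each of value $1$. A fair lottery between the first two has value $1/2$.

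**Example 3 (Unit lots are needed).** Let $\Xi=\{0,1\}^2$, $x_0=u_1=0$, $u_2\in\{-2,0\}$, and $x_2\in[0,1]$. The only feasible policy is $u_2=-2\xi_1\xi_2$, which is not additive. Theorem 3 therefore does not extend to lots larger than the demand unit. In particular, it does not cover the mixed-integer experiment of [3].

**Example 4 (General vector states are not covered).** Let $u\in[0,1]$ be chosen after $\xi\in[0,1]^2$. Constrain three states by $u-\xi_1\le0$, $u-\xi_2\le0$, and $u-\xi_1-\xi_2\ge-1$. The policy $u=\xi_1\xi_2$ is feasible, and every feasible policy agrees with it at the four vertices. Hence no additive policy is feasible.

## VII. Conclusion

This paper compared lifted policies with all causal policies for scalar systems with convex costs. With lifted cost certificates, their limiting value is the fully adaptive value for the marginal hull of the ambiguity set. This yields exact optimality for marginal Wasserstein sets and a tight approximation factor for the standard Wasserstein ball. For known discrete marginals, the problem reduces to a network program, which has no integrality gap for integer data. We leave open which structured vector-state systems admit a similar reduction.

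## Appendix: Proof of Corollary 2

Fix the samples, and put $a_i=\mathbb E_{P^\circ}\|\xi-\hat\xi^i\|$ and $A=\frac1N\sum_ia_i$. Under $P^\circ$, each variable $a_i-\|\xi-\hat\xi^i\|$ is a centered sum of $T$ independent terms with ranges of length at most $D$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $TD^2/4$. The expected maximum of these $N$ variables is therefore at most $D\sqrt{T\ln N/2}$.

Every coupling of $P^\circ$ and $\hat P$ can be realized with a uniformly distributed sample index. Consequently,
$$d_W(P^\circ,\hat P)\ge A-D\sqrt{T\ln N/2}.$$

Now regard the samples as random, and split $A$ and $\Delta$ into their coordinate contributions $A_t$ and $\Delta_t$. The differences $A_t-\Delta_t$ are independent and lie in $[-D,D]$. Their means are nonnegative, since $\mathbb E\Delta_t=(1-1/N)\mathbb EA_t$. Hoeffding's inequality gives
$$\Delta\le A+D\sqrt{2T\ln(1/\beta)}$$
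with probability at least $1-\beta$. Combine these bounds with $\theta\ge d_W(P^\circ,\hat P)$ and Theorem 4. ∎
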